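# Signed adaptive regularization: online multiclass learning under known label noise with mistake bounds logarithmic in the margin

Claude

*Autonomous unpublished manuscript*

**Abstract** We present SAROW, an online algorithm for multiclass and structured prediction from noisy labels. It keeps the mean, covariance and rank-one update of AROW, but measures the margin in standard deviations and allows updates of negative weight. Instances may be chosen by an adaptive adversary. The label noise must be known and must admit an unbiased correction with weights at most $B$. Suppose that a fixed vector in $\mathbb R^d$ has margin $\gamma$ on all but at most $N$ of $T$ clean examples, and let $\Lambda=\ln(9/\gamma)$. Tuned for $T$ and $\gamma$, SAROW makes $O(dN+dB\sqrt{\Lambda T})$ expected mistakes against the clean labels. A round costs $O(d^2)$ operations beyond finding the two best labels and forming the correction. A second algorithm, whose time is polynomial in $d$, $T$ and the number of labels, makes $O(dN+d^3B^2\Lambda+B\sqrt{d\Lambda T})$ expected mistakes. To our knowledge, these are the first efficient online multiclass algorithms that tolerate a constant rate of label noise without a polynomial dependence on $1/\gamma$.

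**Keywords** Online learning · Multiclass classification · Label noise · Adaptive regularization · Ellipsoid method

## 1 Introduction

An online linear classifier should converge after few mistakes, and it should withstand wrong labels. Each goal has a classical solution. The Perceptron tolerates random label noise once its update is made unbiased (Bylander 1994; Natarajan et al. 2013; Louche and Ralaivola 2015). Its guarantees are polynomial in the inverse margin $1/\gamma$, which can be exponential in the dimension $d$ even for Boolean features. The ellipsoid method makes only $O(d^2\log(1/\gamma))$ mistakes (Maass and Turán 1994), but one wrong label can make it discard the target.

Confidence-weighted learning (Dredze et al. 2008; Crammer et al. 2008) speeds up the Perceptron by maintaining a covariance matrix. Crammer, Kulesza and Dredze (2013) introduced AROW to keep this speed under noise. Their experiments flip labels at random in binary and multiclass tasks, and their learning curves count mistakes against the clean labels. Their mistake bound, however, involves the hinge loss on the observed labels. This loss grows linearly under noise, so the bound does not show that the clean error rate tends to zero. They close by asking whether AROW can be combined with an adaptive margin.

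We address the question behind that work. Can an efficient online multiclass learner drive its clean error rate to zero under label noise, with a bound logarithmic in $1/\gamma$?

Three or more classes bring difficulties of their own. When two labels are compared on an example of a third class, the observed label may say nothing about their order. Score differences between labels can also have exponentially different scales. Normalizing them separately and then correcting for the noise gives a nonconvex loss. Finally, some condition on the noise appears necessary: for certain known three-class noise matrices, even batch learning has superpolynomial statistical query complexity (Diakonikolas et al. 2025).

We answer the question positively when the noise is known and has a bounded inverse. Our algorithm, SAROW (signed AROW), uses an adaptive margin and cancels false updates, on average, by updates of negative weight. For example, suppose that each label is replaced by a uniformly random one with known probability $\eta<1$. On clean data of margin $\gamma$, tuned SAROW makes

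$$O\left(\frac{d^2\ln(9/\gamma)}{(1-\eta)^2}+\frac{d\sqrt{\eta T\ln(9/\gamma)}}{1-\eta}\right)$$

expected mistakes, whatever the number of labels. Each example that violates the margin adds $O(d)$, however large the violation. A second, slower algorithm reduces the factor $d$ in the $\sqrt T$ term to $\sqrt d$, at the price of an extra factor $d$ in the first term.

Section 2 gives the setting, Sect. 3 the algorithms, and Sect. 4 their analysis. Section 5 discusses the limits of the results, Sect. 6 reviews related work, and Sect. 7 concludes.

## 2 Online multiclass learning from noisy labels

Let $\mathcal Y$ be a finite set of $K\ge2$ labels. On round $t$ an adversary, who may know the whole past including the learner's state, chooses distinct feature vectors $f_t(j)\in\mathbb R^d$, $j\in\mathcal Y$, and a *clean label* $y_t$. The learner sees the features, predicts $\hat y_t$, and receives a noisy observation $\tilde y_t$. We count the mistakes

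$$M=|\{t\le T:\hat y_t\ne y_t\}|.$$

Fix a unit vector $u$ and $\gamma\in(0,1]$ before the first round. Round $t$ is a *violation* unless

$$u\cdot(f_t(y_t)-f_t(j))\ge\gamma\|f_t(y_t)-f_t(j)\|\qquad\text{for all }j. \tag{1}$$

Let $J_t$ indicate a violation, let $N=\sum_{t\le T}J_t$, and put $\Lambda=\ln(9/\gamma)$. We write $\|w\|_A=\sqrt{w^\top Aw}$. Running times count operations on real numbers.

We treat all noise models through one interface. Let $\mathcal F_t$ contain everything up to the prediction $\hat y_t$, including $y_t$, and write $\mathrm E_t$ for expectation given $\mathcal F_t$. From $\tilde y_t$ the learner forms a *report* $(j_t,z_t)\in\mathcal Y\times\mathbb R$. We call it a *$(B,\xi)$-report* if

$$\mathrm E_t\big[z_t\mathbf 1\{j_t=j\}\big]=\mathbf 1\{y_t=j\}\ \text{ for all }j,\qquad |z_t|\le B,\qquad \Pr[j_t\ne y_t\mid\mathcal F_t]\le\xi. \tag{2}$$

Necessarily $B\ge1$, and one may always take $\xi=1$. The following constructions are sampled forms of the usual unbiased correction (Natarajan et al. 2013; Patrini et al. 2017). The noise may depend on the round and the instance, provided that the learner knows it.

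**Replacement noise.** With probability $\eta<1$, the label is replaced by a draw from a distribution $\nu_t$ that the learner can sample. Put $B=(1+\eta)/(1-\eta)$. With probability $1/(1+\eta)$ report $(\tilde y_t,B)$. Otherwise draw a fresh $j\sim\nu_t$ and report $(j,-B)$. The expectation in Eq. (2) equals

$$\frac{(1-\eta)\mathbf 1\{y_t=j\}+\eta\nu_t(j)-\eta\nu_t(j)}{1-\eta}=\mathbf 1\{y_t=j\},$$

and we may take $\xi=2\eta$. Flipping to a uniformly chosen *other* label with probability $\eta_0<1-1/K$ is the case $\eta=\eta_0K/(K-1)$.

**A known confusion matrix.** Let $P_{y,o}$ be the probability of observing $o$ when the clean label is $y$, and suppose that $PQ=I$. On observing $o$, draw $j$ with probability proportional to $|Q_{o,j}|$ and set $z=\operatorname{sign}(Q_{o,j})\sum_k|Q_{o,k}|$. For a zero row, set $z=0$. Equation (2) holds with $B=\|Q\|_\infty$, the largest absolute row sum.

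In particular, suppose that $P$ changes each label with probability at most $\eta<1/2$. Then $\|I-P\|_\infty\le2\eta$, so $\|P^{-1}\|_\infty\le1/(1-2\eta)$. The identity $Q-I=Q(I-P)$ shows that $j\ne o$ with probability at most $2\eta$. We may therefore take $B=1/(1-2\eta)$ and $\xi=3\eta$.

## 3 Signed adaptive regularization

### 3.1 The rank-one update

AROW maintains a mean $\mu$ and a covariance $\Sigma$. Its top-1 multiclass version forms the difference $\Delta$ between the features of the observed label and those of its strongest competitor. With $m=\mu\cdot\Delta$ and $v=\Delta^\top\Sigma\Delta$, it performs the following update when $m<1$:

$$\mu\leftarrow\mu+\frac{1-m}{v+r}\Sigma\Delta,\qquad\Sigma\leftarrow\Sigma-\frac{\Sigma\Delta\Delta^\top\Sigma}{v+r}.$$

We make three changes.

1. The target margin becomes $\sqrt v$, and the threshold for updating becomes $\sqrt v/(4d)$.
2. The constant $r$ becomes $v/(\alpha z_t)$ for a step size $\alpha$. A report of negative weight thus *lowers* the confidence.
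3. The mean is kept in the unit ball of the norm defined by $\Sigma^{-1}$.

For a label $j$, let $k_t(j)$ maximize $\mu_{t-1}\cdot f_t(k)$ over $k\ne j$, with ties broken by a fixed rule. Put $\Delta_t(j)=f_t(j)-f_t(k_t(j))$. Call $j$ *active* if

$$\mu_{t-1}\cdot\Delta_t(j)\le\frac1{4d}\|\Delta_t(j)\|_{\Sigma_{t-1}}.$$

Every label other than the predicted one is active.

> **Input parameter** $0<\alpha\le1/(2B)$
>
> **Initialize** $\mu_0=0$, $\Sigma_0=I$
>
> **For** $t=1,\dots,T$
> - Predict $\hat y_t=\arg\max_j\mu_{t-1}\cdot f_t(j)$ and obtain the report $(j_t,z_t)$.
> - If $j_t$ is not active, keep $\mu$ and $\Sigma$ unchanged.
> - Otherwise set $\Delta=\Delta_t(j_t)$, $m=\mu_{t-1}\cdot\Delta$, $v=\Delta^\top\Sigma_{t-1}\Delta$, $b=\alpha z_t$, $\beta=b/((1+b)v)$, and
>
> $$\Sigma_t=\Sigma_{t-1}-\beta\Sigma_{t-1}\Delta\Delta^\top\Sigma_{t-1},\qquad\tilde\mu=\mu_{t-1}+\beta(\sqrt v-m)\Sigma_{t-1}\Delta,$$
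>
> $$\mu_t=\tilde\mu/\max\{1,\|\tilde\mu\|_{\Sigma_t^{-1}}\}.$$

**Fig. 1** The SAROW algorithm

Write $A_t=\Sigma_t^{-1}$.

**Claim** *Every $A_t$ is positive definite, and every update satisfies*

$$A_t=A_{t-1}+\frac bv\Delta\Delta^\top,\qquad A_t\tilde\mu=A_{t-1}\mu_{t-1}+\frac b{\sqrt v}\Delta. \tag{3}$$

*Proof* The first identity is the Sherman–Morrison formula. The eigenvalues of $A_t$ relative to $A_{t-1}$ belong to $\{1,1+b\}$, and $1+b\ge1/2$. Finally,

$$A_t\tilde\mu=A_{t-1}\mu_{t-1}+\frac{bm}v\Delta+\beta(1+b)(\sqrt v-m)\Delta,$$

and $\beta(1+b)=b/v$. □

By storing both $\Sigma_t$ and $A_t$, we perform an update in $O(d^2)$ operations. The algorithm needs only the features of the reported label and of the two best labels, so it also applies to exponentially large structured label sets.

### 3.2 Replacing the ellipsoid by a convex body

The second algorithm maintains a *gauge*: a convex, positively homogeneous function $h:\mathbb R^d\to\mathbb R$ that is positive away from the origin. Its unit ball is $C_h=\{w:h(w)\le1\}$. It defines a log-concave density $\pi_h\propto e^{-h}$, with

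$$\int e^{-h(w)}\,dw=\int_0^\infty e^{-r}\operatorname{vol}(rC_h)\,dr=d!\operatorname{vol}(C_h). \tag{4}$$

Adding a linear function of either sign preserves convexity. This is enough to make progress when one label clearly leads. When two labels are close we need a hinge, which cannot safely be given negative weight. On those rounds we ask a copy of SAROW for the label, and add a hinge of positive weight as if its answer were correct.

> **Input parameters** step sizes $\alpha,\alpha_0$, sample size $n$
>
> **Initialize** $h(w)=\|w\|$, and a copy of SAROW with step size $\alpha_0$ (the *helper*)
>
> **For** $t=1,\dots,T$
> - Receive the features and draw $n$ fresh points $w$ from $\pi_h$. Let $\hat\mu$ be their mean, and let $\hat\sigma(\Delta)$ be the mean of $|\Delta\cdot w|$.
> - Let $\ell=\arg\max_j\hat\mu\cdot f_t(j)$. For $j\ne\ell$ put $a_j=(f_t(\ell)-f_t(j))/\hat\sigma(f_t(\ell)-f_t(j))$.
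> - *Clear round:* $\hat\mu\cdot a_j\ge1/2$ for all $j\ne\ell$. Predict $\ell$ and obtain the report. If $j_t\ne\ell$, add $\alpha z_t\,a_{j_t}\cdot w$ to $h(w)$.
> - *Contested round:* $\hat\mu\cdot a_k<1/2$ for some $k\ne\ell$. Predict the helper's label $\hat y_t$ and pass the report to the helper. Put $a=a_{\hat y_t}$ if $\hat y_t\ne\ell$, and $a=-a_k$ otherwise. Add $(\alpha/d)\max\{0,a\cdot w\}$ to $h(w)$.

**Fig. 2** The gauge algorithm

## 4 Analysis

**Theorem 1** *Run SAROW on $(B,\xi)$-reports with $0<\alpha\le1/(88dB^2)$. Fix $u$, $\gamma$ and $\delta\in(0,1)$, and put $\Lambda_\delta=\Lambda+4\ln(1/\delta)$. With probability at least $1-\delta$, for all $T$ simultaneously,*

$$M\le16dN+\frac{8d\Lambda_\delta}\alpha+88d\alpha B^2\xi T. \tag{5}$$

*For a given $T$, the choice $\alpha=\min\{1/(88dB^2),\ B^{-1}\sqrt{\Lambda_\delta/(11\xi T)}\}$ yields*

$$M\le16dN+704\,d^2B^2\Lambda_\delta+54\,dB\sqrt{\xi\Lambda_\delta T}. \tag{6}$$

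*Both bounds also hold in expectation, with $\mathrm EM$, $\mathrm EN$ and $\Lambda$ in place of $M$, $N$ and $\Lambda_\delta$.*

We comment on the bound before proving it.

*Remark 1* On clean separable data, $B=1$ and $\xi=N=0$. Equation (6) then gives $O(d^2\Lambda)$ mistakes, the order of the ellipsoid bound.

*Remark 2* Taking $\xi=1$ gives $\mathrm EM=O(d\,\mathrm EN+dB\sqrt{\Lambda T})$. Indeed, if $d^2B^2\Lambda>dB\sqrt{\Lambda T}$, then $M\le T<dB\sqrt{\Lambda T}$.

*Remark 3* The bound depends on the number of violations and not on their size. Thus adversarially corrupted labels cost $O(d)$ each, even when combined with random noise.

*Remark 4* Suppose that the feature differences are integer vectors with entries bounded by $R$, and that a fixed vector ranks every clean label strictly first. Cramer's rule gives a fixed separator with $\Lambda=O(d\ln(2dR))$. The bound is then polynomial in $d$ and the bit length, with no further margin assumption.

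*Remark 5* On i.i.d. examples without violations, a uniformly chosen iterate $\mu_{t-1}$ has expected clean error $\mathrm EM/T$. One pass over $O(d^2B^2\Lambda(1/\epsilon+\xi/\epsilon^2))$ examples therefore gives a linear classifier of expected error at most $\epsilon$.

The usual analysis of the ellipsoid method keeps the target inside a shrinking set, and noise destroys this invariant. We use instead a potential that is defined at every $w\ne0$:

$$\Psi_t(w)=\frac12\ln\det A_t-d\ln\|w\|_{A_t}-\frac d2\left\|\mu_t-\frac w{\|w\|_{A_t}}\right\|_{A_t}^2. \tag{7}$$

The first lemma says that, to first order, an update of positive weight raises this potential on the entire halfspace consistent with the reported label. Its error term is quadratic for weights of either sign.

**Lemma 1** *For each active label $j$ and each $w\ne0$ there is a number $G_t(j,w)$, determined before the report, with the following properties. If $j_t=j$ and $b=\alpha z_t\in[-1/2,1/2]$, then*

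$$\Psi_t(w)-\Psi_{t-1}(w)\ge b\,G_t(j,w)-7db^2.$$

*Moreover, $1/4-2d\le G_t(j,w)\le3d$, and $G_t(j,w)\ge1/4$ whenever $w\cdot\Delta_t(j)\ge0$.*

The calculation is in the Appendix.

Let $\mathcal U$ be the Euclidean ball of radius $\gamma$ around $u$. A bar denotes the average over $w$ uniform in $\mathcal U$. By Eq. (1), if $J_t=0$ then

$$w\cdot(f_t(y_t)-f_t(j))\ge0\qquad\text{for all }w\in\mathcal U,\ j\in\mathcal Y. \tag{8}$$

For a gauge $h$, define

$$\Phi_h(w)=-d\ln h(w)-\ln\big(\operatorname{vol}(C_h)/\omega_d\big),$$

where $\omega_d$ is the volume of the Euclidean unit ball.

**Lemma 2** *Every gauge satisfies $\bar\Phi_h\le d\ln(1/\gamma)+1$. Consequently, $\bar\Psi_T-\bar\Psi_0\le d\Lambda$ on every run of SAROW.*

*Proof* For $x\ge0$, the inequality $\Phi_h(w)\ge d\ln(1/\gamma)+x$ says that $w$ lies in a dilate of $C_h$ of volume $e^{-x}\gamma^d\omega_d$. For $w$ uniform in $\mathcal U$, this has probability at most $e^{-x}$. Integrating over $x$ proves the first statement.

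The first two terms of Eq. (7) equal $\Phi_h(w)$ for $h=\|\cdot\|_{A_t}$, and the third is nonpositive. On $\mathcal U$ we have $\Psi_0(w)=-d\ln\|w\|-d/2\ge-d\ln2-d/2$. The second statement follows because $\ln2+3/2\le\ln9$. □

*Proof of Theorem 1* Let $I_t$ indicate that $y_t$ is active. Then $M\le\sum_{t\le T}I_t$. Put $\zeta_t=z_t\mathbf 1\{j_t\text{ is active}\}$, set $G_t(j,\cdot)=0$ for inactive $j$, and define

$$X_t=\zeta_t\bar G_t(j_t)-7d\alpha\zeta_t^2.$$

Lemmas 1 and 2 give, on every run,

$$\sum_{t\le T}X_t\le d\Lambda/\alpha. \tag{9}$$

By Eq. (2), the contributions of all false labels vanish in expectation. Lemma 1 and Eq. (8) then give

$$\mathrm E_t[\zeta_t\bar G_t(j_t)]=I_t\bar G_t(y_t)\ge I_t/4-2dJ_t.$$

If $I_t=0$, an update requires $j_t\ne y_t$. Hence $V_t:=\mathrm E_t\zeta_t^2\le B^2(I_t+\xi)$. Define

$$Y_t=I_t/8-2dJ_t-11d\alpha B^2\xi.$$

Since $11d\alpha B^2\le1/8$,

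$$\mathrm E_tX_t-4d\alpha V_t\ge I_t/4-2dJ_t-11d\alpha V_t\ge Y_t. \tag{10}$$

Equations (9) and (10) give $\mathrm E\sum_{t\le T}Y_t\le d\Lambda/\alpha$, which proves the expected form of Eq. (5).

For the high probability form, note that $|X_t|\le(3d+7d\alpha B)|\zeta_t|\le4d|\zeta_t|$. Put $\lambda=\alpha/(4d)$, so that $|\lambda X_t|\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$\mathrm E_te^{-\lambda X_t}\le\exp\big(-\lambda\mathrm E_tX_t+16\lambda^2d^2V_t\big)\le e^{-\lambda Y_t}.$$

Thus $\exp(\lambda\sum_{t\le T}(Y_t-X_t))$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, for all $T$,

$$\sum_{t\le T}Y_t\le\frac{d\Lambda}\alpha+\frac{4d\ln(1/\delta)}\alpha=\frac{d\Lambda_\delta}\alpha.$$

This proves Eq. (5). Substituting the stated $\alpha$ and using $16\sqrt{11}<54$ gives Eq. (6). □

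We will also run SAROW on a subset of the rounds, where membership of round $t$ is determined by $\mathcal F_t$. Summing Eq. (10) over that subset proves the expected form of Eq. (5) with $T$ replaced by the expected size of the subset.

### 4.1 The gauge algorithm

We use two standard facts.

- There is an absolute constant $c\ge1$ with the following property. If $W$ has a log-concave density on $\mathbb R^d$ and $\mathrm E|a\cdot W|\le11/10$, then $\mathrm Ee^{|a\cdot W|/c}\le2$. This follows from Borell's lemma (Borell 1974).
- Suppose that a convex body has a membership oracle and lies between the centered balls of radii $r$ and $R$. One can sample within total variation distance $\epsilon$ of its uniform distribution in time polynomial in $d$, $\log(R/r)$ and $1/\epsilon$ (Dyer et al. 1991; Kannan et al. 1997).

**Theorem 2** *Run the algorithm of Fig. 2 on $(B,\xi)$-reports with*

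$$\alpha_0=\frac1{1760\,c\,d^2B^2},\qquad\alpha=\min\left\{\frac1{20c^2B^2},\ \frac1B\sqrt{\frac{d\Lambda}{\xi T}}\right\},$$

*and with $n$ a sufficiently large constant multiple of $\ln(KT)$. It can be implemented in time polynomial in $d$, $K$ and $T$ so that, for every fixed $u$,*

$$\mathrm EM=O\left(d\,\mathrm EN+d^3B^2\Lambda+B\sqrt{\xi d\Lambda T}\right).$$

The improvement comes from the following counterpart of Lemma 1, whose quadratic term has no factor $d$.

**Lemma 3** *Let $h$ be a gauge, let $W\sim\pi_h$, and suppose that $\mathrm E|a\cdot W|\le11/10$. Let $\varphi(w)$ be either $a\cdot w$ or $\max\{0,a\cdot w\}$. Let $|b|\le1/(2c)$, with $b\ge0$ in the second case. Then $|\varphi|\le ch$, the function $h'=h+b\varphi$ is a gauge with $h/2\le h'\le3h/2$, and*

$$\Phi_{h'}(w)-\Phi_h(w)\ge b\left(\mathrm E\varphi(W)-\frac{d\,\varphi(w)}{h(w)}\right)-c^2b^2.$$

*Proof* If $|a\cdot w|>ch(w)$ at some point, the same holds on an open cone. Then $\int e^{|a\cdot w|/c-h(w)}dw$ is infinite, contradicting the first fact above. So $|\varphi|\le ch$, and the assertions about $h'$ follow.

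By Eq. (4) and the exponential series,

$$\frac{\operatorname{vol}(C_{h'})}{\operatorname{vol}(C_h)}=\mathrm Ee^{-b\varphi(W)}\le1-b\,\mathrm E\varphi(W)+c^2b^2\,\mathrm E\big[e^{|\varphi(W)|/c}-1\big]\le1-b\,\mathrm E\varphi(W)+c^2b^2.$$

Apply $\ln(1+x)\le x$ to this ratio and to $h'(w)/h(w)$. □

*Proof of Theorem 2* We first describe the sampling. By Eq. (4), a uniform point of $C_h$ multiplied by an independent $\mathrm{Gamma}(d+1,1)$ variable has density $\pi_h$. Call a round *accurate* if, for $W\sim\pi_h$ and all $j\ne\ell$,

$$\big|\,\mathrm E|a_j\cdot W|-1\big|\le0.1,\qquad|\mathrm E[a_j\cdot W]-\hat\mu\cdot a_j|\le0.1. \tag{11}$$

After $t$ accurate rounds, Lemma 3 shows that $h$ is a gauge between $2^{-t}\|\cdot\|$ and $2^t\|\cdot\|$. Each sample can therefore be drawn in polynomial time, with total variation error $1/(2nT^2)$.

Consider any of the at most $K^2$ feature differences $\Delta$, and put $\sigma=\mathrm E|\Delta\cdot W|$. By the first fact and Bernstein's inequality, exact samples estimate both $\sigma$ and $\mathrm E[\Delta\cdot W]$ to within $\sigma/11$, except with probability $1/(2K^2T^2)$. These estimates imply Eq. (11). Hence all rounds are accurate with probability at least $1-1/T$.

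We give the sampler a fixed polynomial time budget and predict arbitrarily if a step is undefined. The rounds from the first inaccurate one onward contribute at most one expected mistake. In what follows we sum only over the earlier rounds. Whether round $t$ is among them is determined by $\mathcal F_t$. Let $E_t$ indicate a mistake, and let $D_t$ be the change of $\bar\Phi_h$ on round $t$.

*Clear rounds.* Equation (11) gives $\mathrm E[a_j\cdot W]\ge0.4$ for all $j\ne\ell$. If $E_t=1$ and $J_t=0$, then $a_{y_t}\cdot w\le0$ on $\mathcal U$, by Eq. (8). Lemma 3 and Eq. (2) give

$$\frac{\mathrm E_tD_t}\alpha\ge0.4E_t-cdJ_t-c^2\alpha B^2(E_t+\xi)\ge0.3E_t-cdJ_t-c^2\alpha B^2\xi.$$

*Contested rounds.* Both choices of $a$ satisfy $\hat\mu\cdot a\ge-1/2$. Therefore

$$\mathrm E\max\{0,a\cdot W\}=\tfrac12\big(\mathrm E|a\cdot W|+\mathrm E[a\cdot W]\big)\ge\tfrac12(0.9-0.6)=0.15.$$

In both cases $a$ is a positive multiple of $f_t(j)-f_t(\hat y_t)$ for some $j$. If $E_t=J_t=0$, the hinge thus vanishes on $\mathcal U$. Lemma 3 with $b=\alpha/d$ gives

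$$\frac{D_t}\alpha\ge\frac{0.15-c^2\alpha/d}d-c(E_t+J_t)\ge\frac1{10d}-cE_t-cJ_t.$$

Let $M_1$ and $M_2$ be the expected numbers of mistakes on clear and contested rounds, and let $U$ be the expected number of contested rounds. Initially $\bar\Phi_h\ge-d\ln2$, so Lemma 2 bounds its total increase by $d\Lambda$. Hence

$$0.3M_1+\frac U{10d}-cM_2\le cd\,\mathrm EN+\frac{d\Lambda}\alpha+c^2\alpha B^2\xi T. \tag{12}$$

The helper makes all the predictions on contested rounds. The subset form of Theorem 1, with $\xi=1$, gives

$$M_2\le16d\,\mathrm EN+\frac{8d\Lambda}{\alpha_0}+\frac U{20cd}. \tag{13}$$

Adding $2c$ times Eq. (13) to Eq. (12) cancels $U$:

$$0.3M_1+cM_2\le33cd\,\mathrm EN+\frac{16cd\Lambda}{\alpha_0}+\frac{d\Lambda}\alpha+c^2\alpha B^2\xi T.$$

Since $\mathrm EM\le M_1+M_2+1$, substituting the step sizes completes the proof. □

### 4.2 An unknown noise rate

For uniform noise, an upper bound on the rate is enough.

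**Corollary 1** *Suppose that each label is replaced by a uniformly random one with a fixed unknown probability $\eta\le\bar\eta<1$, and put $B=(1+\bar\eta)/(1-\bar\eta)$. Given $\bar\eta$, $\gamma$ and $T$, an algorithm that runs at most $\sqrt T+1$ copies of SAROW achieves*

$$\mathrm EM=O\big(d\,\mathrm EN+dB\sqrt{\Lambda T}+B\sqrt{T\ln(2T)}\big).$$

*Proof* Run one copy for each multiple of $1/\sqrt T$ in $[0,\bar\eta]$. Each forms its reports from its own guess and is tuned for $B$ and $\xi=1$. Let $\eta'$ be the largest guess not exceeding $\eta$.

The noise can be generated in two stages. First replace $y_t$ with probability $(\eta-\eta')/(1-\eta')\le B/\sqrt T$, and then apply replacement noise of rate $\eta'$. Apply Remark 2 to the copy with guess $\eta'$, treating the intermediate labels as clean. They differ from the $y_t$ on at most $B\sqrt T$ rounds in expectation. This copy therefore makes $O(d\,\mathrm EN+dB\sqrt{\Lambda T})$ expected mistakes against the $y_t$.

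Choose among the copies by exponential weights on the observed zero-one loss. Its expected regret is at most $\sqrt{(T/2)\ln(\sqrt T+1)}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). The expected observed loss of a prediction $\hat y$ is $(1-\eta)\mathbf 1\{\hat y\ne y_t\}+\eta(1-1/K)$. Dividing the regret by $1-\eta\ge1/B$ proves the claim. □

## 5 Discussion

Table 1 compares the guarantees. SAROW has the four features that Crammer et al. (2013) proposed to combine: updates on small margins, confidence weighting, tolerance of non-separable data, and an adaptive margin. Our results are theoretical, and we report no experiments.

**Table 1** Efficient online algorithms on separable clean data, with $B$ treated as a constant. The second row bounds the mistakes on observed labels in excess of $\eta T$. The other rows bound clean mistakes.

| Algorithm | Labels | Noise | Order of the bound |
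|---|---|---|---|
| Ellipsoid method | any | none | $d^2\Lambda$ |
| Diakonikolas et al. (2024) | two | Massart | $T^{3/4}/\gamma$ |
| SAROW | any | known, bounded inverse | $d\sqrt{\Lambda T}$ |
| Gauge algorithm | any explicit list | known, bounded inverse | $d^3\Lambda+\sqrt{d\Lambda T}$ |

We prove no lower bounds. Without a limit on computation, the growth in $T$ can be avoided (Ben-David et al. 2009; Wu et al. 2023). For efficient algorithms there is evidence that the order $\sqrt T$ is needed. Already for two labels, statistical query algorithms require a sample size quadratic in the inverse error (Diakonikolas et al. 2023). Unknown instance-dependent noise is covered by our theorems only through the term $dN$.

## 6 Related work

SAROW takes the form of its update from AROW (Crammer et al. 2013), a relative of the second-order Perceptron (Cesa-Bianchi et al. 2005). Margins measured in standard deviations come from confidence-weighted learning. Wang et al. (2012) combined such margins with soft constraints, and Yang et al. (2009) adapted the ellipsoid method to non-separable data. These analyses do not give a vanishing clean error rate under random noise.

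Stretching space along a cut goes back to Shor (1970), and it underlies the rescaled Perceptron of Dunagan and Vempala (2008). The first two terms of Eq. (7) form the log-density of the angular Gaussian (Tyler 1987). Paes Leme et al. (2022) replaced hard cuts by soft updates of log-concave densities to make contextual search robust to corruptions. The gauge algorithm follows the same general idea. Our contributions here are Lemma 1, which permits cuts of negative weight, and the coupling with a helper in Eqs. (12) and (13).

In the batch setting, Blum et al. (1998) and Cohen (1997) learned noisy halfspaces in time polynomial in the bit length. Statistical query simulation (Kearns 1998) extends this approach to well-conditioned known confusion matrices. Such methods average many examples from one distribution before each step, which an adversarial sequence does not allow. Recent multiclass algorithms tolerate adversarial noise under assumptions on the instance distribution (Adhikari and Zeng 2026; Diakonikolas et al. 2026).

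The closest online result is that of Diakonikolas et al. (2024), for two labels and Massart noise. Chandrasekaran et al. (2025) analyzed a related one-sample update in the batch setting. Both allow unknown instance-dependent flip rates, and both have bounds polynomial in $1/\gamma$. Louche and Ralaivola (2015) used the inverse confusion matrix in a multiclass Perceptron for i.i.d. data, also with a polynomial dependence on the margin.

## 7 Summary

When label noise is known and has a bounded inverse, multiclass linear classifiers can be learned efficiently online, from adversarial instances, with mistake bounds logarithmic in the inverse margin. A signed form of AROW with an adaptive margin achieves this with one rank-one update per round. A slower polynomial-time algorithm has leading term $B\sqrt{d\Lambda T}$. It remains open whether its additive term can be made nearly linear in $d$, and whether a general unknown confusion matrix can be handled in time polynomial in the number of labels.

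## Appendix: Proof of Lemma 1

Write $\mu=\mu_{t-1}$, $A=A_{t-1}$ and $\Delta=\Delta_t(j)$, with $m$ and $v$ as in Fig. 1. Define

$$p=\frac m{\sqrt v},\qquad s=\frac{w\cdot\Delta}{\sqrt v\,\|w\|_A},\qquad\rho=\frac{\mu^\top Aw}{\|w\|_A}.$$

Since $\|\mu\|_A\le1$, the Cauchy–Schwarz inequality puts all three in $[-1,1]$. Since $j$ is active, $p\le1/(4d)$. From Eq. (3),

$$\det A_t=(1+b)\det A,\qquad\|w\|_{A_t}^2=(1+bs^2)\|w\|_A^2,\qquad\tilde\mu^\top A_tw=(\rho+bs)\|w\|_A.$$

For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. The change in the first two terms of Eq. (7) is therefore at least

$$\frac b2-\frac{b^2}2-\frac{d\,bs^2}2. \tag{14}$$

We now expand the squared distance in the third term. Again by Eq. (3),

$$\begin{aligned}\|\tilde\mu\|_{A_t}^2-\|\mu\|_A^2&=bp+\frac{b(1-p)(p+b)}{1+b}\\&=b(2p-p^2)+\frac{b^2(1-p)^2}{1+b}\le b(2p-p^2)+8b^2.\end{aligned}$$

For $|x|\le1/2$, the binomial series gives $|(1+x)^{-1/2}-1+x/2|\le x^2$. Taking $x=bs^2$ and using $|\rho+bs|\le3/2$,

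$$\frac{\tilde\mu^\top A_tw}{\|w\|_{A_t}}=\frac{\rho+bs}{\sqrt{1+bs^2}}\ge\rho+b\left(s-\frac{\rho s^2}2\right)-2b^2.$$

The vector $\mu_t$ is the projection of $\tilde\mu$ onto the unit ball of $\|\cdot\|_{A_t}$. That ball contains $w/\|w\|_{A_t}$, so the projection cannot increase the distance to this point. Hence

$$\left\|\mu_t-\frac w{\|w\|_{A_t}}\right\|_{A_t}^2-\left\|\mu-\frac w{\|w\|_A}\right\|_A^2\le b(2p-p^2-2s+\rho s^2)+12b^2. \tag{15}$$

Combining Eqs. (14) and (15), the change in the potential is at least $bG-(6d+1/2)b^2\ge bG-7db^2$, where

$$G=G_t(j,w)=\frac12+d\left(s-\frac{(1+\rho)s^2}2\right)+d\left(\frac{p^2}2-p\right).$$

The first bracket lies in $[-2,1]$, and it is nonnegative when $s\ge0$. The second lies in $[-1/(4d),3/2]$. This gives $1/4-2d\le G\le3d$, and $G\ge1/4$ when $s\ge0$. □
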